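# SUP-NORM APPROXIMATION OF THE EMPIRICAL PROCESS INDEXED BY UNBOUNDED FUNCTIONS FOR WEAKLY DEPENDENT SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariance principle of Csörgő, Csörgő, Horváth and Mason is extended from independent observations to stationary sequences whose dependence coefficients are $O(k^{-a})$ for some $a>1$. Strongly mixing sequences with such a rate are included, and monotonicity of the indexing functions is relaxed to local bounds on their $p$-variation, $p<2$. For each regular rate of dependence we find the best possible growth condition on these bounds. Under that condition the empirical process is uniformly close to a truncated Gaussian process, and it converges weakly if and only if the Gaussian limit exists and is tight. Weighted empirical and moment generating processes are treated as applications.

**1. Introduction.** Let $\{U_i;\ i\in\mathbb Z\}$ be a strictly stationary sequence of uniform-$(0,1)$ random variables, and put $\mathcal F_i=\sigma(U_j;\ j\le i)$. The *empirical process* indexed by a class $\mathcal L$ of integrable functions on $(0,1)$ is

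$$\nu_n(l):=n^{-1/2}\sum_{i=1}^n\Big(l(U_i)-\int_0^1 l(s)\,ds\Big),\qquad l\in\mathcal L .$$

We write $\nu_n(I)$ for $\nu_n(1_I)$. Observations $X_i$ with an arbitrary quantile function $Q$ are covered by taking $X_i=Q(U_i)$ and $l=g\circ Q$. At atoms this requires an independent randomization, which does not change strong mixing coefficients.

Our starting point is the following result of Csörgő, Csörgő, Horváth and Mason ([2], Theorems 1.1 and 1.2), which rests on their weighted approximations [3].

THEOREM A. *Let the $U_i$ be independent. Suppose that each $l\in\mathcal L$ is a difference $l_1-l_2$ of nondecreasing left continuous functions, and that*

$$\sup_{l\in\mathcal L}\{|l_1(s)|+|l_2(s)|+|l_1(1-s)|+|l_2(1-s)|\}=o(s^{-1/2}L(s)),\qquad s\downarrow0,$$

*where $L>0$ is nonincreasing and slowly varying. Then, with suitable Brownian bridges $B_n$,*

$$\sup_{l\in\mathcal L}\Big|\nu_n(l)-\int_{1/n}^{1-1/n}l\,dB_n\Big|=o_P(L(1/n)).$$

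*The integral may be taken over $(0,1)$ if, in addition, $L=1$ and $\mathcal L$ is a continuous image of a cube in $L^2$ with finite Dudley entropy integral.*

For independent observations much has been added since. Alexander [1] showed for VC graph classes that pregaussianity and a weak-$L^2$ condition on the envelope suffice. Dudley [8] treated classes of bounded $p$-variation, $p<2$, and van der Vaart [15] treated unbounded monotone functions by partitioning the sample space.

Less is known under dependence. For indicators of half-lines, Rio ([13], Chapter 7) proved weak convergence when the strong mixing coefficients are $O(k^{-a})$, $a>1$. Dedecker, Merlevède and Rio [4] obtained a strong approximation for the same class, using coefficients of the kind studied in [5]. The weighted theorem of Shao and Yu [14] for strongly mixing sequences requires $a>1+\sqrt2$. Doukhan, Massart and Rio [7] allow general unbounded classes, under absolute regularity and a bracketing entropy condition. Entropy conditions for strongly mixing data are given in the recent preprint [17].

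The aim of this paper is to extend both parts of Theorem A to the whole range $a>1$, with no entropy condition. Theorem 2.1 gives the truncated approximation with a rate. Theorem 2.2 gives a necessary and sufficient condition for removing the truncation. Theorem 3.1 shows that our growth condition cannot be weakened. For polynomial mixing rates this condition is a uniform counterpart of the one under which Merlevède and Peligrad [11] proved a central limit theorem for a single function.

The proofs use Rio's form of the Lindeberg method [12], combined with Kantorovich duality as in [4]. The additional step is to couple all dyadic distances from the endpoints at once, each with an accuracy fitted to its own effective sample size.

**2. Sup-norm approximation of the empirical process of a dependent sequence.** Put $\tau(0):=1$ and, for $k\ge1$,

$$\tau(k):=\sup E\max_{R\in\mathcal R}\big|P\{(U_i,U_j)\in R\mid\mathcal F_0\}-P\{(U_i,U_j)\in R\}\big|,$$

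where the supremum is over $i,j\ge k$ and over all finite families $\mathcal R$ of pairwise disjoint rectangles.

If $\alpha(k)$ is Rosenblatt's strong mixing coefficient, then $\tau(k)\le4\alpha(k)$. Indeed, $\max_R|x_R|\le E|\sum_R\pm x_R|$ for independent random signs, and Ibragimov's covariance inequality applies to $\sum_R\pm1_R$, which is bounded by $1$. Random signs are used similarly in [13]. The coefficient $\tau$ is also dominated by a multiple of the coefficient in which a supremum over all quadrants stands inside the expectation, as in [4] and [5]. For example, the non-mixing sequence $U_i=(U_{i-1}+e_i)/2$, with fair independent bits $e_i$, has $\tau(k)=O(2^{-k})$.

We assume throughout:

(D) There are a nonincreasing function $m:(0,1]\to[1,\infty)$ and a number $\theta\in(0,1)$ such that $s^\theta m(s)$ is nondecreasing, and $\tau(k)\le s$ whenever $k\ge m(s)$.

One can take $m=1$ under independence, $m(s)=c\log(e^2/s)$ for geometric rates, and $m(s)=cs^{-1/a}$ if $\tau(k)=O(k^{-a})$, $a>1$. Set

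$$\sigma(s):=(s\,m(s))^{1/2},\qquad N_n(s):=ns/m(s).$$

The second quantity is the effective sample size of an interval of length $s$. For $n\ge4m(1/4)$, let $J(n)$ be the largest $j$ with $N_n(2^{-j})\ge1$.

The *shells of level* $j\ge2$ are the intervals $(2^{-j},2^{1-j}]$ and $(1-2^{1-j},1-2^{-j}]$. Fix $1\le p<2$. For a shell $S$ let

$$\|l\|_S:=\sup_S|l|+\sup\Big(\sum_i|l(t_i)-l(t_{i-1})|^p\Big)^{1/p},$$

the last supremum being over finite increasing sequences in $S$. The growth of $\mathcal L$ is measured by

$$\varepsilon_j:=\sigma(2^{-j})\sup\{\|l\|_S:\ l\in\mathcal L,\ S\text{ a shell of level }j\},$$

and these numbers are assumed to be finite.

Let $W$ be the centred Gaussian process on the dyadic intervals with

$$EW(I)W(I')=\sum_{k\in\mathbb Z}\operatorname{Cov}(1_I(U_0),1_{I'}(U_k)),$$

extended linearly to step functions. Let $\mathcal P_k(S)$ be the partition of $S$ into $2^k$ equal intervals. Let $\Pi_k^Sl$ be the function that vanishes off $S$ and equals the mean of $l$ on each of these intervals. By Lemma 2.2 below, $W(l1_S):=\lim_kW(\Pi^S_kl)$ exists almost surely, uniformly in $\|l\|_S\le1$. Define

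$$G_J(l):=W\big(l\,1_{(2^{-J},\,1-2^{-J}]}\big).$$

Under independence this is the integral of $l$ over the indicated interval with respect to a Brownian bridge. Expectations of nonmeasurable suprema are outer expectations.

THEOREM 2.1. *Assume* (D) *and $1\le p<2$. There are constants $C$ and $\gamma\in(0,1/2]$, depending only on $\theta$ and $p$, and copies $W_n$ of $W$ on an extension of the probability space, with the following property. Let $G_{n,J}$ be formed from $W_n$, and let $\mathcal L$ be any class for which*

$$\rho_J:=\sum_{j\ge2}\varepsilon_j2^{-\gamma|j-J|}$$

*is finite. Then, for $n\ge4m(1/4)$,*

$$E\sup_{l\in\mathcal L}|\nu_n(l)-G_{n,J(n)}(l)|\le C\rho_{J(n)}.\tag{2.1}$$

*In particular, if $L$ is slowly varying at zero and $\varepsilon_j=o(L(2^{-j}))$, then the left side is $o(L(2^{-J(n)}))$. The same holds with $O$ in place of $o$.*

Remark 2.1. For $\tau(k)=O(k^{-a})$, the condition $\varepsilon_j\to0$ permits growth $o(s^{-(a-1)/(2a)})$ at distance $s$ from the endpoints. For geometric rates it permits $o((s\log(1/s))^{-1/2})$.

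For $m=1$ and $p=1$ we recover the first part of Theorem A, with different bridges. Indeed, its hypothesis gives $\varepsilon_j=o(L(2^{-j}))$, and moving the truncation from $2^{-J(n)}$ to $1/n$ costs at most $C\varepsilon_{J(n)+1}$ by Lemma 2.2. Our exponent $\gamma$ is small. Under independence the methods of [3] give better rates for slowly growing classes.

In the proofs $C$ depends only on $\theta$ and $p$, and

$$\kappa:=(1-\theta)/4,\qquad \eta:=\kappa^2/2,\qquad \delta:=\eta/5,\qquad\beta:=\eta(2/p-1),\qquad\gamma:=\beta\delta .$$

Since $m(s/t)\le t^\theta m(s)$ for $t\ge1$, condition (D) gives $\tau(k)\le s(m(s)/k)^{1/\theta}$ for $k\ge m(s)$. Hence

$$\sum_{k\ge0}\min(\tau(k),s)\le C\sigma^2(s),\qquad\sum_{k\ge Rm(s)}\tau(k)\le C\sigma^2(s)R^{-4\kappa}\quad(R\ge1).\tag{2.2}$$

Also, for $s\le t$,

$$(s/t)^2\le N_n(s)/N_n(t)\le s/t,\qquad \sigma(s)/\sigma(t)\le(s/t)^{2\kappa}\le(N_n(s)/N_n(t))^\kappa.\tag{2.3}$$

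Consider finitely many dyadic intervals $I_u$ with $|I_u|\le s_u\le1$, and put $Y_i^u:=1_{I_u}(U_i)-|I_u|$. Then $|Y_i^u|\le1$ and $E|Y_i^u|\le2s_u$. If $\zeta$ is $\mathcal F_0$-measurable, $|\zeta|\le1$ and $i,j\ge k\ge0$, then

$$\begin{aligned}|E\,\zeta Y_0^uY_i^v|&\le C\min(\tau(k),s_u,s_v),\\ |\operatorname{Cov}(\zeta Y_0^w,Y_i^uY_j^v)|&\le C\min(\tau(k),s_u,s_v,s_w).\end{aligned}\tag{2.4}$$

There is also a summed form. Suppose that the $I_u$ are disjoint with total length at most $s$. Take $u=v=w$ and allow $\zeta$ to depend on $u$. Then

$$\text{the sum over }u\text{ of either left side of (2.4) is at most }C\min(\tau(k),s).\tag{2.5}$$

To see this, condition on $\mathcal F_0$, use $\sum_u|Y_0^u|\le2$, and apply the definition of $\tau$ to the three families $\{I_u\times I_u\}$, $\{I_u\times(0,1)\}$ and $\{(0,1)\times I_u\}$. The bound by $Cs$ follows from $\sum_uE|Y_0^u|\le2s$.

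By (2.2) and (2.4),

$$|EW(I)W(I')|\le C\sigma^2(\min(|I|,|I'|)).\tag{2.6}$$

LEMMA 2.1. *Put $\xi=(\nu_n(I_u))_u$, $\xi'=(W(I_u))_u$, $\sigma_u=\sigma(s_u)$ and $N_u=N_n(s_u)$.*

(i) *Suppose that all $N_u\ge1$ and that $\phi\in C^3$ satisfies*

$$|\partial_{uv}\phi|\le\frac{b_ub_v}{\sigma_u\sigma_v},\qquad|\partial_{uvw}\phi|\le\frac{b_ub_vb_w}{\sigma_u\sigma_v\sigma_w}.\tag{2.7}$$

*Then $|E\phi(\xi)-E\phi(\xi')|\le C(A^2+A^3)$, where $A=\sum_ub_uN_u^{-\eta}$.*

(ii) *Suppose that the $I_u$ are disjoint with total length at most $s$, and that $N_n(s)\ge1$. Let $\phi(x)=\sum_u\psi(x_u)$, where $\psi\in C^3$, $|\psi''|\le(b/\sigma(s))^2$ and $|\psi'''|\le(b/\sigma(s))^3$. Then the same bound holds with $A=bN_n(s)^{-\eta}$.*

Proof. (i) Let $Z_i=Y_1+\dots+Y_i$, $Z_0=0$. Let $\Gamma_1,\dots,\Gamma_n$ be independent copies of $\xi'$, independent of the $U_i$. Put

$$h^{(i)}(x):=E\phi\big(n^{-1/2}(x+\Gamma_{i+1}+\dots+\Gamma_n)\big).$$

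The second and third derivatives of $h^{(i)}$ are bounded by

$$M_{uv}:=\frac{b_ub_v}{n\sigma_u\sigma_v},\qquad M_{uvw}:=\frac{b_ub_vb_w}{n^{3/2}\sigma_u\sigma_v\sigma_w},$$

and

$$E\phi(\xi)-E\phi(\xi')=\sum_{i=1}^nE\{h^{(i)}(Z_i)-h^{(i)}(Z_{i-1}+\Gamma_i)\}.\tag{2.8}$$

Fix $i$, write $h=h^{(i)}$, and denote derivatives by subscripts. Let $c_{uv}(k)=EY_0^uY_k^v$, $\lambda_0=1/2$, and $\lambda_k=1$ for $k\ge1$. Taylor's formula and (2.6) give

$$E\{h(Z_{i-1}+\Gamma_i)-h(Z_{i-1})\}=\sum_{u,v}\sum_{k\ge0}\lambda_kc_{uv}(k)Eh_{uv}(Z_{i-1})+O\Big(\sum_{u,v,w}M_{uvw}\sigma_u\sigma_v\sigma_w\Big).$$

Next expand $h(Z_i)$ about $Z_{i-1}$, and write $h_v(Z_{i-1})-h_v(0)$ as the sum of its increments along $Z_0,\dots,Z_{i-1}$. We obtain

$$E\{h(Z_i)-h(Z_{i-1})\}=\sum_{u,v}\sum_{k=0}^{i-1}\lambda_kE\{H_k^{uv}Y_{i-k}^uY_i^v\}.$$

Here $H_k^{uv}$ is the average of $h_{uv}(Z_{i-k-1}+tY_{i-k})$ over $t\in[0,1]$, with density $2(1-t)$ if $k=0$ and density $1$ otherwise.

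Fix $u,v$, let $s=\min(s_u,s_v)$, and put

$$T_{ik}:=1_{\{k<i\}}E\{H_k^{uv}Y_{i-k}^uY_i^v\}-c_{uv}(k)Eh_{uv}(Z_{i-1}).$$

By (2.4),

$$|T_{ik}|\le CM_{uv}\min(\tau(k),s).\tag{2.9}$$

For $k<i$ we also have

$$|T_{ik}|\le C\sum_wM_{uvw}\,\sigma^2(\min(s,s_w)).\tag{2.10}$$

Indeed, with $j=i-k$,

$$\begin{aligned}T_{ik}={}&E\{(H_k^{uv}-h_{uv}(Z_{j-1}))Y_j^uY_i^v\}+\operatorname{Cov}(h_{uv}(Z_{j-1}),Y_j^uY_i^v)\\&+c_{uv}(k)E\{h_{uv}(Z_{j-1})-h_{uv}(Z_{i-1})\}.\end{aligned}$$

The first term is at most $2\sum_wM_{uvw}\min(s,s_w)$ in modulus. For the second, write

$$h_{uv}(Z_{j-1})-h_{uv}(0)=\sum_{t=1}^{j-1}\sum_w\zeta_{tw}Y_{j-t}^w,$$

where $\zeta_{tw}$ is $\mathcal F_{j-t}$-measurable and bounded by $M_{uvw}$, and apply (2.4) and (2.2). The third term is at most $Ck\min(\tau(k),s)\sum_wM_{uvw}s_w$. Here $k\min(\tau(k),s)\le C\sigma^2(s)$ by (2.2), and $s_w\sigma^2(s)\le\sigma^2(\min(s,s_w))$. This proves (2.10).

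Let $N'=\min(N_u,N_v)$, $N''=\max(N_u,N_v)$, $R=(N'')^{\kappa/2}$ and $r=\lceil Rm(s)\rceil$. Use (2.10) for $k<\min(i,r)$ and (2.9) for all other $k$. Then

$$\sum_{i\le n}\sum_{k\ge0}|T_{ik}|\le CnM_{uv}\sigma^2(s)\Big(R^{-4\kappa}+\frac rn\Big)+Cnr\sum_wM_{uvw}\sigma^2(\min(s,s_w)).$$

By (2.3), $nM_{uv}\sigma^2(s)\le b_ub_v(N'/N'')^\kappa$. Moreover $r/n\le2R/N'$, and $\kappa/2\ge2\kappa^2=4\eta$. So the first term is at most $Cb_ub_v(N'')^{-4\eta}$.

For the second term, let $s_*$ and $s^*$ be the least and the greatest of $s_u,s_v,s_w$, with effective sizes $N_*$ and $N^*$. Since $r\le2Rm(s_*)$ and $m(s_*)/(\sqrt n\,\sigma(s_*))=N_*^{-1/2}$,

$$nrM_{uvw}\sigma^2(s_*)\le2b_ub_vb_w\,R\,N_*^{-1/2}\frac{\sigma(s_*)}{\sigma(s^*)}\le2b_ub_vb_w(N^*)^{-\kappa/2}.$$

Finally, the Gaussian remainders contribute $Cn^{-1/2}b_ub_vb_w$ for each triple, and $n\ge N^*$. Summing over the indices in (2.8) proves (i).

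(ii) Each $h^{(i)}$ is now a sum of functions of one coordinate, so only terms with $u=v=w$ occur. By (2.5), the estimates (2.9) and (2.10) hold for the sum of $|T_{ik}|$ over $u$, with $s_w=s$ and with the constants $M$ of a single coordinate. Also, by (2.5) and (2.2),

$$\sum_uE|W(I_u)|^3\le C\Big(\sum_uEW(I_u)^2\Big)^{3/2}\le C\sigma^3(s).$$

The computation in (i) for a single coordinate therefore applies. ∎

LEMMA 2.2. *Let $S$ be a shell of length $s$. For every $k\ge0$,*

$$E\max_{I\in\mathcal P_k(S)}|W(I)|\le C\sigma(s)2^{-\eta k},\qquad E\sup_{\|l\|_S\le1}|W(l1_S-\Pi_k^Sl)|\le C\sigma(s)2^{-\beta k}.\tag{2.11}$$

*Both inequalities hold for $\nu_n$ in place of $W$ if $2^k\le N_n(s)$.*

Proof. Put $K=2^k$, $N=N_n(s)$ and $\lambda=\sigma(s)K^{-\eta}$. Choose $\psi_0\in C^3$, with bounded second and third derivatives, such that $(|x|-2)_+\le\psi_0(x)\le(|x|-1)_+$. For any numbers $x_I$,

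$$\max_I|x_I|\le\lambda\Big(2+\sum_I\psi_0(x_I/\lambda)\Big).$$

By (2.6) and (2.3), $W(I)/\lambda$ has standard deviation at most $CK^{-\kappa}$. Since $\psi_0(x)\le|x|^{1/\kappa}$, we get $\sum_IE\psi_0(W(I)/\lambda)\le C$. If $K\le N$, Lemma 2.1(ii) with $b=CK^\eta$ gives the same bound for $\nu_n$. This proves the first inequality for both processes.

Let $1/p+1/q=1$, so that $q>2$. Write $D_k$ for the $\ell^q$-norm of $(W(I))_{I\in\mathcal P_k(S)}$, or of the corresponding vector for $\nu_n$. By (2.5) and (2.2), the $\ell^2$-norm of either vector has mean at most $C\sigma(s)$. Interpolation between $\ell^2$ and $\ell^\infty$, followed by Hölder's inequality, gives

$$ED_k\le C\sigma(s)2^{-\beta k},$$

with the restriction $2^k\le N$ in the case of $\nu_n$.

Let $\|l\|_S\le1$. The value of $\Pi_k^Sl-\Pi_{k-1}^Sl$ on an interval of $\mathcal P_k(S)$ is bounded by the oscillation of $l$ on the parent interval. These values thus have $\ell^p$-norm at most $2$. Either process, evaluated at this function, is therefore bounded by $2D_k$. Summation over $k$ proves the existence of $W(l1_S)$ and the second inequality for $W$.

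For $\nu_n$, stop at the largest $k'$ with $2^{k'}\le N$. The remainder $|l1_S-\Pi^S_{k'}l|$ is bounded by $f=\sum_Io_I1_I$, where $o_I$ is the oscillation of $l$ on $I\in\mathcal P_{k'}(S)$ and $\sum_I o_I^p\le1$. Hence

$$|\nu_n(l1_S-\Pi_{k'}^Sl)|\le\nu_n(f)+2\sqrt n\int f\le D_{k'}+2\sqrt n\,s\,2^{-k'/p}.$$

As $\sqrt n\,s=\sigma(s)\sqrt N$, the last term is at most $C\sigma(s)N^{1/2-1/p}\le C\sigma(s)2^{-\beta k}$. ∎

Fix $2\le J\le J'$ and put $k_j=\lfloor\delta|j-J|\rfloor$. Let $\mathcal U$ consist of the intervals of $\mathcal P_{k_j}(S)$, where $S$ runs over the shells of levels $j\le J'$. For $u\in\mathcal U$ in a shell of level $j$, put $\sigma_u=\sigma(2^{-j})$ and $d_u=2^{|j-J|}$.

LEMMA 2.3. *Let $\xi,\xi'$ be integrable random vectors indexed by $\mathcal U$. Suppose that every Lipschitz function $\phi\in C^3$ obeying* (2.7) *satisfies*

$$|E\phi(\xi)-E\phi(\xi')|\le C(A^2+A^3),\qquad A=\sum_ub_ud_u^{-\eta}.$$

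*Then $\xi$ and $\xi'$ can be coupled so that, for every shell $S$ of level $j\le J'$,*

$$E\sum_{u\in\mathcal P_{k_j}(S)}|\xi_u-\xi'_u|\le C\sigma(2^{-j})2^{-\delta|j-J|}.\tag{2.12}$$

Proof. Note that $\sum_ud_u^{-2\delta}\le2\sum_j2^{-\delta|j-J|}\le C$. Let $\Phi$ be 1-Lipschitz for the norm $\|x\|=\sum_ud_u^\delta|x_u|/\sigma_u$. Let $\phi$ be its convolution with the law of independent centred normal coordinates having standard deviations $\sigma_ud_u^{-3\delta}$. Then $|\phi-\Phi|\le\sum_ud_u^{-2\delta}\le C$.

Placing one derivative on $\Phi$ and the others on the normal density shows that (2.7) holds with $b_u=2d_u^{3\delta}$. For this choice $A=2\sum_ud_u^{-2\delta}\le C$. Consequently $|E\Phi(\xi)-E\Phi(\xi')|\le C$.

By the Kantorovich–Rubinstein theorem ([9], Section 11.8), the supremum of the left side over all such $\Phi$ is the least value of $E\|\xi-\xi'\|$ over all couplings. Inequality (2.12) follows. ∎

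Proof of Theorem 2.1. Take $J'=J=J(n)$. For $j\le J$, (2.3) gives $N_n(2^{-j})\ge2^{J-j}\ge2^{k_j}$. By Lemma 2.1(i), with $s_u=2^{-j}$ on the shells of level $j$, Lemma 2.3 applies to $(\nu_n(u))_{u\in\mathcal U}$ and $(W(u))_{u\in\mathcal U}$.

Extend the resulting coupling to the whole of $W$ by its conditional distribution. Using one auxiliary uniform variable for each $n$, realize these couplings together with the sequence $\{U_i\}$ ([10], Theorem 6.10). This defines $W_n$ without reference to $\mathcal L$.

On a shell $S$ of level $j\le J$, replace $l1_S$ by $\Pi_{k_j}^Sl$ in both processes. Then (2.11) and (2.12) give

$$E\sup_l|\nu_n(l1_S)-W_n(l1_S)|\le C\varepsilon_j2^{-\gamma(J-j)}.$$

On a shell of level $j>J$ a first moment bound is enough:

$$E\sup_l|\nu_n(l1_S)|\le2\sqrt n\,2^{-j}\varepsilon_j/\sigma(2^{-j})=2\varepsilon_jN_n(2^{-j})^{1/2}\le2\varepsilon_j2^{(J+1-j)/2}.$$

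The same calculation shows that each $l$ is integrable. Summing over the shells proves (2.1).

For the last assertion, Potter's bound gives $L(2^{-j})\le2L(2^{-J})2^{\gamma|j-J|/2}$ for large $j$ and $J$. Any fixed finite set of levels contributes $O(2^{-\gamma J})=o(L(2^{-J}))$. ∎

We now remove the truncation. By Lemma 2.2, each $G_J$ is a tight Gaussian element of $\ell^\infty(\mathcal L)$.

THEOREM 2.2. *Assume* (D), *$1\le p<2$ and $\varepsilon_j\to0$. The following statements are equivalent.*

(a) *$\nu_n$ converges weakly in $\ell^\infty(\mathcal L)$ to a tight limit.*

(b) *$G(l):=\lim_JG_J(l)$ exists in $L^2$ for each $l\in\mathcal L$, and $G$ has a tight version in $\ell^\infty(\mathcal L)$.*

(c) *$E\sup_l|G_{J'}(l)-G_J(l)|\to0$ as $J,J'\to\infty$.*

(d) *On an extension of the probability space there are identically distributed tight Gaussian elements $G^{(n)}$ of $\ell^\infty(\mathcal L)$ such that*

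$$E\sup_{l\in\mathcal L}|\nu_n(l)-G^{(n)}(l)|\to0 .$$

*When these statements hold, one may take $G^{(n)}=\lim_JG_{n,J}$.*

Remark 2.2. Suppose that $4\alpha(k)\le s$ for $k\ge m(s)$. Put $\|l\|_m^2=\int_0^1m(s)l^*(s)^2ds$, where $l^*$ is the decreasing rearrangement of $|l|$. Rio's covariance inequality ([13], Theorem 1.1) gives

$$\sum_k|\operatorname{Cov}(l(U_0),l(U_k))|\le C\|l\|_m^2 .$$

If $\|l\|_m<\infty$ on $\mathcal L$, dominated convergence shows that $G$ exists and has covariance $\sum_k\operatorname{Cov}(l(U_0),l'(U_k))$. By Dudley's theorem, (b) then holds whenever the entropy integral of $\mathcal L$ for $\|\cdot\|_m$, without brackets, is finite. For $m=1$ this gives the second part of Theorem A.

Proof. We have $\rho_J\to0$. Under dependence, truncation need not reduce the variance of $G$. We first show that the two parts separated by a truncation are nearly independent.

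Let $J<J'$ and $V=G_{J'}-G_J$, and let $\tilde V$ be a copy of $V$ independent of $G_J$. For finite $\mathcal H\subset\mathcal L\cup(\mathcal L-\mathcal L)$, write $\|\cdot\|_{\mathcal H}$ for the maximum modulus over $\mathcal H$. We claim that

$$\big|E\|G_{J'}\|_{\mathcal H}-E\|G_J+\tilde V\|_{\mathcal H}\big|\le C\rho_J.\tag{2.13}$$

Let $\xi=(W(u))_{u\in\mathcal U}$. Obtain $\xi'$ by replacing the coordinates of levels above $J$ with an independent copy. The two covariance matrices differ only in entries $(u,v)$ joining levels $j\le J<j'$. By (2.6) and (2.3), these entries are at most

$$C\sigma^2(2^{-j'})\le C\sigma_u\sigma_v(d_ud_v)^{-2\kappa}$$

in modulus. For $\phi$ obeying (2.7), Gaussian interpolation gives

$$|E\phi(\xi)-E\phi(\xi')|\le\tfrac12\sum_{u,v}|E\xi_u\xi_v-E\xi'_u\xi'_v|\sup|\partial_{uv}\phi|\le C\Big(\sum_ub_ud_u^{-2\kappa}\Big)^2 .$$

Thus Lemma 2.3 applies. Replacing $l1_S$ by $\Pi^S_{k_j}l$ on each shell and using (2.11) and (2.12), we obtain (2.13).

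(a)⇒(b). By Theorem 2.1, $G_{J(n)}$ converges weakly to the same tight limit as $\nu_n$. The sequence $J(n)$ takes every integer value $J\ge2$, in particular at $n=\lceil2^Jm(2^{-J})\rceil$. Hence the standard deviations $a_J$ of $G_J(l)$ converge. With $\mathcal H=\{l\}$, (2.13) reads

$$\big|a_{J'}-(a_J^2+EV(l)^2)^{1/2}\big|\le C\rho_J .$$

So $G_J(l)$ is Cauchy in $L^2$. The tight limit has the finite-dimensional distributions of $G$.

(b)⇒(c). By Jensen's inequality, $E\|V\|_{\mathcal H}\le E\|G_J+\tilde V\|_{\mathcal H}$. Letting $J'\to\infty$ in (2.13), we get

$$E\|G-G_J\|_{\mathcal H}\le E\|G\|_{\mathcal H}+C\rho_J .$$

For a tight Gaussian process, the index set is totally bounded and the paths are uniformly continuous in the $L^2$-pseudometric of the process ([16], Section 1.5). So its expected modulus of continuity $\omega(t)$ tends to zero as $t\downarrow0$.

Choose a finite $t$-net $\mathcal N\subset\mathcal L$. Apply the last inequality to the differences between the members of a finite set $\mathcal L_0\subset\mathcal L$ and their nearest points in $\mathcal N$. This gives

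$$E\|G-G_J\|_{\mathcal L_0}\le E\|G-G_J\|_{\mathcal N}+\omega(t)+C\rho_J ,$$

and the right side does not depend on $\mathcal L_0$. Let $J\to\infty$ and then $t\to0$. Since $G_{J'}-G_J$ is tight, its expected supremum over $\mathcal L$ is the supremum of those over finite subsets. Thus (c) holds.

(c)⇒(d). The sequence $G_{n,J}$ converges in mean in $\ell^\infty(\mathcal L)$, as $J\to\infty$, to a tight Gaussian element. The law of its difference from the limit does not depend on $n$. Now use (2.1).

The implication (d)⇒(a) is immediate. ∎

**3. Optimality of the conditions.** The next example has long runs of repeated values, in the spirit of the Markov chains in [6].

THEOREM 3.1. *Let $m$ have the monotonicity properties in* (D), *let $1\le p<2$, and let $e_2,e_3,\dots$ be positive numbers. There are a stationary sequence of uniform variables with $4\alpha(k)\le s$ for $k\ge m(s)$, and a countable class of multiples of indicators of intervals with $\varepsilon_j\le e_j$, such that* (b) *and* (c) *hold and the following is true. For all large $J$, for $n=\lceil2^Jm(2^{-J})\rceil$, and under every coupling,*

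$$P\Big\{\sup_l|\nu_n(l)-G_J(l)|\ge ce_J\Big\}\ge c,$$

*where $c>0$ is an absolute constant. If $\limsup e_j>0$, then* (a) *fails.*

Thus the condition $\varepsilon_j\to0$ in Theorem 2.2, and the slowly varying rates in Theorem 2.1, cannot be improved for any $m$.

Proof. Let $m_j=\lfloor m(2^{-j})\rfloor$. Independently at each time $i\in\mathbb Z$, at most one particle is born. A particle of level $j\ge2$ is born with probability $2^{-j-3}/m_j$. It is alive at times $i,\dots,i+m_j-1$ and carries an independent mark, uniform on $S_j:=(2^{-j},2^{1-j}]$.

Let $U_i$ be the mark of the youngest particle alive at time $i$, if there is one. This gives $U_i$ a constant partial density on each $S_j$, of size at most $1/8$. If no particle is alive, draw $U_i$ independently from the normalized complementary density. The sequence is then stationary with uniform marginals.

Let $k\ge m(s)$. The probability that some particle born at a time $i\le0$ is still alive at time $k$ is at most

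$$\sum_{j:\,m_j>k}2^{-j-3}\le\sum_{j:\,2^{-j}<s}2^{-j-3}\le s/4 .$$

Outside this event, deleting all such particles leaves $(U_i)_{i\ge k}$ unchanged. After the deletion this sequence is independent of $\mathcal F_0$. Hence $\alpha(k)\le s/4$.

Divide $S_j$ into $K_j\ge16$ equal dyadic intervals $I$, and let $\mathcal L$ consist of the functions $l_I=e_j1_I/(3\sigma(2^{-j}))$. Then $\varepsilon_j\le e_j$. By (2.11) we can take $K_j$ so large that

$$E\max_{I\subset S_j}|W(l_I)|\le2^{-j}\min(1,e_j).\tag{3.1}$$

This gives (b) and (c).

For the stated $n$ we have $n-m_J+1\ge2^{J-1}m_J$. So, with probability at least $1-e^{-1/16}$, a particle of level $J$ is born during $[1,n-m_J+1]$. Consider the first such particle. At any given time of its life, a younger particle is alive with conditional probability at most $1/16$. By Markov's inequality, with conditional probability at least $1/2$, its mark is observed at least $m_J/2$ times.

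For the interval $I$ containing this mark, $n|I|\le m_J/4$. Therefore

$$\nu_n(l_I)\ge\frac{e_Jm_J}{12\,\sigma(2^{-J})\sqrt n}\ge\frac{e_J}{34}.\tag{3.2}$$

Together with (3.1), this proves the lower bound.

Finally, by Lemma 2.1(i) with $s_u=1$, any tight limit of $\nu_n$ has the law of $G$. By (3.1), the supremum of $|G|$ over the functions of levels above $j$ tends to zero in mean. If $\limsup e_j>0$, then (3.2) shows that the corresponding suprema of $|\nu_n|$ cannot have these limits. ∎

Remark 3.1. Theorem 2.2 is false for $p=2$, even under independence. For each $K$, take the functions $K^{-1/2}1_A$, where $A$ is a union of at most $K$ intervals of $\mathcal P_{k(K)}(S_2)$. Their 2-variation is bounded, and they vanish on all other shells. If $k(K)$ grows fast enough, the expected Gaussian suprema of these finite classes are summable by (2.11), so (b) holds. Covering the sample points in $S_2$ shows that the supremum of $\nu_K$ over the $K$th class is at least $1/4-o_P(1)$. So (a) fails.

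**4. The weighted empirical process.** Let $w$ be positive and nondecreasing on $(0,1/2]$, and put $w(1-t)=w(t)$. Write $\alpha_n(t)=\nu_n(1_{(0,t]})$. Since $\sum_j\sigma(2^{-j})<\infty$, Lemma 2.2 shows that $W(t):=\lim_JG_J(1_{(0,t]})$ exists almost surely, uniformly in $t$.

THEOREM 4.1. *Assume* (D) *and $\sigma(t)=o(w(t))$ as $t\downarrow0$. Then $\alpha_n/w$ converges weakly in $\ell^\infty(0,1)$ to a tight limit if and only if $W(t)/w(t)\to0$ almost surely as $t\to0$ and as $t\to1$. In that case*

$$E\sup_{0<t<1}|\alpha_n(t)-W_n(t)|/w(t)\to0 .$$

*A sufficient condition is $\sigma(t)(\log\log(1/t))^{1/2}=o(w(t))$.*

For strong mixing coefficients $O(k^{-a})$, the sufficient condition admits every weight with

$$t^{(a-1)/(2a)}(\log\log(1/t))^{1/2}=o(w(t)).$$

This holds for all $a>1$, in place of the range $a>1+\sqrt2$ in [14].

Proof. Take $l_t=1_{(0,t]}/w(t)$ for $t\le1/2$, and $l_t=-1_{(t,1)}/w(t)$ for $t>1/2$. Then $\nu_n(l_t)=\alpha_n(t)/w(t)$ and $\varepsilon_j\le2\sigma(2^{-j})/w(2^{-j})\to0$.

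For $t\le1/2$ we have $(G-G_J)(l_t)=W(\min(t,2^{-J}))/w(t)$. Hence

$$\sup_{t\le1/2}|(G-G_J)(l_t)|=\sup_{t\le2^{-J}}|W(t)|/w(t),$$

and likewise at the other endpoint. These Gaussian suprema decrease in $J$. By Fernique's theorem, they tend to zero in mean if and only if they do so almost surely. So (c) is the stated condition, and Theorem 2.2 applies.

By (2.11) and (2.3), $T_j:=\sup_{t\le2^{1-j}}|W(t)|$ has mean at most $C\sigma(2^{-j})$. Gaussian concentration and the Borel–Cantelli lemma give $T_j=O(\sigma(2^{-j})\sqrt{\log j})$ almost surely. The other endpoint is treated in the same way, and the last assertion follows. ∎

**5. The empirical moment generating function.** Let $X_i=Q(U_i)$ and $t_0\le0\le t_1$, and put

$$M_n(t):=n^{-1/2}\sum_{i=1}^n\big(e^{tX_i}-Ee^{tX_i}\big).$$

THEOREM 5.1. *Assume* (D) *and*

$$\int_0^{1/2}m(s)\big(e^{2t_0Q(s)}+e^{2t_1Q(1-s)}\big)\,ds<\infty .$$

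*Then, with the tight Gaussian elements $G^{(n)}$ of Theorem 2.2,*

$$E\sup_{t_0\le t\le t_1}|M_n(t)-G^{(n)}(e^{tQ})|\to0 .$$

For $m=1$ the hypothesis is $Ee^{2t_0X_1}+Ee^{2t_1X_1}<\infty$, as in Section 3 of [2].

Proof. Take $p=1$. The functions $e^{tQ}$ are monotone, so the hypothesis gives $\sum_j\varepsilon_j^2<\infty$. It remains to check (c). Write

$$e^{tQ}=\min(e^{tQ},1)+f_t,\qquad f_t=(e^{tQ}-1)_+ .$$

The first summands are monotone and bounded by $1$. They satisfy (c) by (2.11), because $\sum_j\sigma(2^{-j})<\infty$. For $f_t$ it suffices, by symmetry, to consider $0\le t\le t_1$.

If $f$ is monotone, each $\Pi_k^Sf$ is a linear combination of indicators of subintervals of $S$, with coefficients of total modulus at most $\|f\|_S$. Put $V=G_{J'}-G_J$. From (2.6), (2.3) and the Cauchy–Schwarz inequality,

$$EV(f)^2\le C\sum_S\|f\|_S^2\,\sigma^2(|S|),$$

the sum being over the shells of levels in $(J,J']$.

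For $0\le t'\le t$, the function $f_t-f_{t'}$ is nonnegative and nondecreasing. Since $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$,

$$E(V(f_t)-V(f_{t'}))^2\le C(\Lambda(t)-\Lambda(t')),\qquad\Lambda(t):=\sum_{j>J}\sigma^2(2^{-j})f_t^2(1-2^{-j}).$$

Also $f_0=0$. Comparison with Brownian motion by the Sudakov–Fernique inequality now gives $E\sup_t|V(f_t)|\le C\Lambda(t_1)^{1/2}$. This tends to zero as $J\to\infty$. ∎
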